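# The Confounding Rank: Root-$n$ Causal Inference without Sparsity under Decaying Missing-at-Random Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partially labeled observational studies, the $n$ labeled units form a small and biased part of a sample of size $N$. With $d\gg n$ covariates, the standard guarantees for root-$n$ inference require one nuisance function to be learnable. In sparse models, it may involve only $o(\sqrt n/\log d)$ covariates. We show that unlabeled data can replace sparsity by a weaker condition. Suppose the covariates are covered by two unknown sets, one driving selection and one driving the outcome, whose cross-covariance has rank $r$. This *confounding rank* never exceeds either sparsity level. It can equal one when both nuisance functions are dense and every valid adjustment set has order $d$ elements. For Gaussian covariates, a logistic propensity score, an arbitrary outcome regression and polynomially many unlabeled units, we establish the minimax rate $n^{-1/2}+r\log d/n$. Asymptotically normal root-$n$ inference is possible exactly when $r=o(\sqrt n/\log d)$. The unlabeled units are indispensable: if $N=o(\sqrt d)$, no estimator is uniformly consistent even for $r=1$. The results are information-theoretic, and the estimator is not computationally efficient.

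**Keywords:** causal inference, dense confounding, labeling bias, minimax rates, semi-supervised learning.

## 1. Introduction

Health records, biobanks and administrative files hold covariates for very many individuals, while the outcome of interest is measured for few. Those few are seldom a random subset. Zhang, Chakrabortty and Bradic (2023) formalized this semi-supervised (SS) situation as the *decaying missing-at-random* (MAR) framework. They obtained doubly robust confidence intervals under sparsity conditions and raised the question of the weakest such conditions.

In their results the unlabeled units do little against labeling bias, because both the labeling model and the outcome model must be learned at the labeled sample size. This paper asks whether abundant unlabeled data can remove labeling bias when neither model can be learned.

The starting point is Remark 6 of that paper, which observes that treatment and labeling are often driven by largely different covariates. The same may be true of labeling and the outcome. For example, access to care may determine who is assessed, while physiology determines the result. Bias then arises from the dependence between two groups of covariates, and that dependence is visible without labels.

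### 1.1. The decaying MAR framework and the confounding rank

We observe $N$ independent copies of $(X,T,R,RY)$. Here $X\in\mathbb R^d$ is a covariate vector, $T$ is a binary treatment, $R$ is a labeling indicator and $Y=Y(T)$ is the outcome. The law may depend on $N$.

The average treatment effect is $\theta_1-\theta_0$, where $\theta_j=\mathbb E\{Y(j)\}$. We study $\theta_1$, as $\theta_0$ is symmetric, and write $Y$ for $Y(1)$ from now on. Define
$$\Gamma=TR,\qquad \gamma_N=\mathbb P(\Gamma=1)\le 1/2,\qquad n=N\gamma_N .$$
The outcome regression (OR) is $m(x)=\mathbb E(Y\mid X=x)$, and the propensity score (PS) is $\mathbb P(\Gamma=1\mid X=x)$. We write $\mathbb E_0$ and $\mathbb E_1$ for expectations given $\Gamma=0$ and $\Gamma=1$.

**Assumption 1.** For a constant $\sigma\ge3$:

(a) $\Gamma\perp Y\mid X$.

(b) $X\mid\Gamma=0\sim\mathcal N(\mu,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\sigma,\sigma]$.

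(c) $\operatorname{logit}\mathbb P(\Gamma=1\mid X)=\beta_0+X^\top\beta$ with $\|\beta\|\le\sigma$.

(d) $\mathbb E_0Y^8\le\sigma^8$ and $\mathbb E_0\{Y-m(X)\}^2\ge1/\sigma$.

Part (a) follows from unconfounded treatment and MAR labeling. No sparsity is imposed on $\beta$, and no model or smoothness is imposed on $m$. Remark 1 covers covariates that are Gaussian in the whole population.

**Definition 1.** A *split* is a pair of possibly overlapping sets with $\mathcal P\cup\mathcal S=\{1,\dots,d\}$, such that $m$ depends only on the coordinates in $\mathcal P$ and $\beta$ is supported on $\mathcal S$. The *confounding rank* is the minimum of $\operatorname{rank}(\Sigma_{\mathcal P\mathcal S})$ over all splits. For given $N$, $d$ and $\gamma_N$, let $\mathcal M(r)$ be the class of laws that satisfy Assumption 1 and have confounding rank at most $r$.

The condition holds whenever the two groups are independent given an $r$-dimensional jointly Gaussian vector, which need not be observed. Three examples follow.

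- *Sparse models.* If $m$ depends on $s_m$ coordinates and $\beta$ has $s_\beta$ nonzero entries, the confounding rank is at most $s_m\wedge s_\beta$. To see this, let one of the two sets contain every coordinate.
- *Weak factors.* Let $\Sigma$ be block diagonal plus a matrix of rank $q$. If the blocks that affect both selection and the outcome hold $k$ coordinates in total, the rank is at most $q+k$.
- *Latent time series.* Let the coordinates be noisy measurements of a Gaussian Markov chain with a $q$-dimensional state. If $\mathcal P$ and $\mathcal S$ are complementary unions of intervals with $k$ boundaries, the rank is at most $qk$.

The analyst knows neither the split nor which structure, if any, produces it.

### 1.2. Contributions

**A sharp threshold without sparsity.** When $N\gtrsim(n\vee d)^6$, we construct an estimator with error $O_p\{n^{-1/2}+r\log(n\vee d)/n\}$ over $\mathcal M(r)$. Its Wald interval is valid when the second term is $o(n^{-1/2})$ (Theorem 4.1). Neither the rate nor the threshold can be improved (Theorem 4.2(a)). Thus the familiar condition $s_m\wedge s_\beta=o(\sqrt n/\log d)$ is a special case of a condition on rank.

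**A separation between supervised and SS inference.** If $N=o(\sqrt d)$, uniformly consistent estimation over $\mathcal M(1)$ is impossible (Theorem 4.2(b)). With the same number of labels, unlabeled data therefore turn an inconsistent problem into a root-$n$ problem.

**Debiasing without finding the split.** In general the split cannot be recovered. We construct a single weighting that nearly balances the outcome side of every low-rank split, and a single correction that removes the remaining first-order bias (Theorem 4.3). This step uses only second moments.

**Organization.** Section 2 gives an identification result, and Section 3 constructs the estimator. Section 4 states the theorems, Section 5 compares them with earlier work, and Section 6 discusses their limits. All proofs are in the Supplement.

**Notation.** Constants $c,C>0$ depend only on $\sigma$ and may change between lines. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, while $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. The $j$th largest singular value is $s_j(\cdot)$. For symmetric $W$, let $|W|=(W^2)^{1/2}$. For a vector $z$ and an index set $Q$, the vector $z_Q$ equals $z$ on $Q$ and zero elsewhere.

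## 2. Preliminaries: identification by partial balance

By Bayes' rule, Assumption 1 implies $X\mid\Gamma=1\sim\mathcal N(\mu+\Sigma\beta,\Sigma)$. Inverse probability weighting undoes the entire shift $\Sigma\beta$, which cannot be estimated when $d\gg n$. It is enough to undo the shift on $\mathcal P$.

**Lemma 2.1.** Let Assumption 1 hold with $\mu=0$, let $(\mathcal P,\mathcal S)$ be a split, and let $g\in\mathbb R^d$ satisfy $\|g\|\le C$. Put
$$Z=\Sigma^{-1}X,\qquad w=e^{-g^\top Z},\qquad \kappa=\mathbb E_1w,\qquad u=\Sigma\beta-g,$$
$$\alpha=\tfrac12\,\mathbb E_1\{ww'(Y-Y')(Z-Z')\},$$
where primes denote an independent copy. Then $\alpha$ is supported on $\mathcal P$, and
$$\left|\mathbb E_0Y-\frac{\mathbb E_1(wY)}{\kappa}+\frac{\alpha^\top u}{\kappa^2}\right|\le C\|u_{\mathcal P}\|^2. \tag{1}$$

Since $\theta_1=\mathbb E_0Y+O(\gamma_N)$, two tasks remain. We must find $g$ for which $u_{\mathcal P}$ is small, and we must estimate the bilinear form $\alpha^\top\Sigma\beta$.

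**Example.** Let $d$ be even and $\Sigma=I+aa^\top$ with $a=d^{-1/2}(1,\dots,1)^\top$. Let $\mathcal P$ be an unknown half of the coordinates and $\mathcal S$ the other half. Take $m(x)=a_{\mathcal P}^\top x$ and $\beta=a_{\mathcal S}$.

The confounding rank is one, and the labeling bias is $\mathbb E_1Y-\mathbb E_0Y=1/4$. Adjusting for $k$ coordinates removes only $O(k/d)$ of it. Adjusting for the principal component $a^\top X$ subtracts $1/2$, which merely reverses the sign of the bias. Thus neither variable selection nor ordinary factor adjustment solves the problem, even when $\Sigma$ is known.

## 3. The estimator

The construction has three ingredients. In the lemmas below, $\Sigma$ is any positive semidefinite matrix with $\|\Sigma\|\le2\sigma$, $r\ge1$ is an integer, and $D\ge d\vee2$.

### 3.1. A short list of candidates

As the example shows, exponentially many splits can have rank one. We replace them by a much shorter list of other objects.

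A *packing* $F$ is a collection of disjoint subsets of $\{1,\dots,d\}$, called cells. The cells need not cover every coordinate. For a matrix $A$, let $A^F$ retain the entries $(i,j)$ with $i$ and $j$ in a common cell, and set the others to zero. Define
$$W_F=\Sigma-\Sigma^F .$$
If one of two vectors $a,b$ vanishes on each cell, then $a^\top\Sigma b=a^\top W_Fb$.

The map $A\mapsto A^F$ increases none of our three matrix norms. Also $\|W_F\|\le\|\Sigma\|$, since $\Sigma$ and $\Sigma^F$ are both positive semidefinite. Let $F\wedge F'$ consist of all intersections of a cell of $F$ with a cell of $F'$. Then
$$W_{F\wedge F'}=W_F+(W_{F'})^F. \tag{2}$$

**Lemma 3.1.** There is a list $\mathfrak F$ of packings, depending only on $(\Sigma,r,D)$, with
$$\log|\mathfrak F|\le Cr\log D,\qquad \max_{F\in\mathfrak F}\|W_F\|_*\le Cr,$$
and with the following property. Whenever
$$\mathcal P\cup\mathcal S=\{1,\dots,d\},\qquad|\mathcal P\cap\mathcal S|\le r,\qquad s_{r+1}(\Sigma_{\mathcal P\mathcal S})<D^{-9/4}, \tag{3}$$
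some $F\in\mathfrak F$ has each of its cells inside $\mathcal P\setminus\mathcal S$ or inside $\mathcal S\setminus\mathcal P$.

In the example, the packing into singletons serves every choice of the two halves.

### 3.2. The nuisance estimates

We cannot estimate $\alpha$ or $\beta$ in Euclidean norm. We require accuracy only in prescribed directions, together with little mass on cells where the truth vanishes.

**Lemma 3.2.** Let $Z_1,\dots,Z_M\in\mathbb R^d$ be i.i.d. with mean $z$, and suppose $\mathbb E(v^\top Z_1)^2\le \varrho^2\|v\|^2$ for all $v$. Let $\mathfrak A$ be a finite list of matrices with $d$ columns, and let $\mathfrak G$ be a finite list of packings. There is an estimator $\tilde z$ with $\|\tilde z\|\le \varrho$ such that, with probability at least $1-2/D$:

(i) for every $A\in\mathfrak A$,
$$\|A(\tilde z-z)\|^2\le C_0\{\|A\|_F^2+\|A\|^2\log(D|\mathfrak A|)\}/M;$$

(ii) for every union $Q$ of $j$ cells of one packing in $\mathfrak G$ such that $z_Q=0$,
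$$\|\tilde z_Q\|^2\le C_0\{\log(D|\mathfrak G|)+j\log D\}/M.$$

The constant $C_0$ depends only on $\varrho$.

If the right packing $F$ were known, we could take $g=W_F\tilde\beta$. The next lemma gives one vector that substitutes for all these candidates.

Fix $\delta>0$. Call a set $Q$ *$z$-heavy* if $\|z_Q\|^2>\delta$. Let $F_z$ minimize $\|W_F\|_F$ over all packings with no $z$-heavy cell, and define
$$L(z)=W_{F_z}z .$$

**Lemma 3.3.** Let $G$ be any packing. Let $\mathcal H$ be the union of its $z$-heavy cells, and let $Q$ be a union of some of those cells. Then
$$\big\|\{W_Gz-L(z)\}_{\mathcal H^c\cup Q}\big\|\le2\sqrt\delta\,\|W_G\|_F+\|\Sigma\|\,\|z_Q\|. \tag{4}$$

### 3.3. Construction

The procedure takes $r$ and $\sigma$ as inputs.

**Step 0: the unlabeled sample.** Compute the sample mean $\hat\mu$ and covariance $\hat\Sigma$ of the units with $\Gamma_i=0$. Center all covariates at $\hat\mu$. In the remaining steps, $\Sigma$ stands for $\hat\Sigma$ and $Z_i=\Sigma^{-1}X_i$.

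Let $n_1=\sum_i\Gamma_i$, $M=\lfloor n_1/4\rfloor$ and $D=n_1\vee d$. From the units with $\Gamma_i=1$, form three disjoint blocks of sizes $M$, $2M$ and $M$. Take $\mathfrak F$ from Lemma 3.1 and set
$$\mathfrak G=\{F\wedge F':F,F'\in\mathfrak F\},\qquad \mathfrak A_0=\{|W_G|^{1/2}:G\in\mathfrak G\},$$
$$\varepsilon^2=\frac{r\log D}{M},\qquad\delta=\frac{2C_0\log D}{M},\qquad\Delta=\frac{2C_0\log(D|\mathfrak G|)}{M}.$$
All three applications of Lemma 3.2 below use this $\mathfrak G$, and $C_0$ is a constant valid for all three.

For $z\in\mathbb R^d$, let $\mathcal E(z)$ be the set of vectors $\{W_Gz-L(z)\}_{\mathcal H^c\cup Q}$ in (4) with $G\in\mathfrak G$ and $\|z_Q\|^2\le2\Delta$. When placed in a list $\mathfrak A$, these vectors are read as one-row matrices.

**Step 1: the weights.** Apply Lemma 3.2 to the $Z_i$ of block 1 with the list $\mathfrak A_0$, obtaining $\tilde\beta$. Put $g=L(\tilde\beta)$ and $w_i=\exp(-g^\top Z_i)$.

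**Step 2: the outcome direction.** Divide block 2 into $M$ pairs $(i,i')$ and form
$$U_i=\tfrac12w_iw_{i'}(Y_i-Y_{i'})(Z_i-Z_{i'}).$$
Apply Lemma 3.2 to these vectors with the list $\mathfrak A_0\cup\mathcal E(\tilde\beta)$, obtaining $\tilde\alpha$. Put $h=L(\tilde\alpha)$.

**Step 3: the offset.** Apply Lemma 3.2 to the $Z_i$ of block 3 with the list $\mathcal E(\tilde\alpha)$, obtaining $\check\beta$. For a sufficiently large constant $C_1$, call a pair $(a,b)$ *admissible* if the following hold.

- **(A1)** For some $F\in\mathfrak F$, one of $a,b$ vanishes on each cell of $F$.
- **(A2)** For all $A\in\mathfrak A_0$, $\|A(a-\tilde\alpha)\|\vee\|A(b-\tilde\beta)\|\le C_1\varepsilon$.
- **(A3)** For each $G\in\mathfrak G$, the union $Q$ of its $\tilde\alpha$-heavy cells on which $a$ vanishes satisfies $\|\tilde\alpha_Q\|^2\le\Delta$. The same holds for $(b,\tilde\beta)$.
- **(A4)** $|e^\top(a-\tilde\alpha)|\le C_1\varepsilon^2$ for all $e\in\mathcal E(\tilde\beta)$, and $|e^\top(b-\check\beta)|\le C_1\varepsilon^2$ for all $e\in\mathcal E(\tilde\alpha)$.

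Choose any admissible pair and put $\hat c=\Phi(a,b)$, where
$$\Phi(a,b)=a^\top\Sigma b-a^\top g-b^\top h .$$

**Step 4: the estimate.** Let bars denote averages over block 3, and let $\hat Y=\overline{wY}/\bar w$. Define
$$\hat\theta=\hat Y-\frac{h^\top\bar Z+\hat c}{\bar w^2},\qquad \hat V=\frac1M\sum_{i\in\text{block }3}\left\{\frac{w_i(Y_i-\hat Y)}{\bar w}-\frac{h^\top(Z_i-\bar Z)}{\bar w^2}\right\}^2.$$

If a step is undefined, return $(\hat\theta,\hat V)=(0,1)$. All selections are from semialgebraic sets and can be made measurably.

## 4. Theoretical results

### 4.1. Asymptotic properties and optimality

**Theorem 4.1.** Let $n\to\infty$, $N\gtrsim(n\vee d)^6$ and $r\ge1$. Uniformly over $\mathcal M(r)$,
$$\hat\theta-\theta_1=O_p\left(\frac1{\sqrt n}+\frac{r\log(n\vee d)}{n}\right),$$
and $c\le\hat V\le C$ with probability tending to one. If $r\log(n\vee d)=o(\sqrt n)$, then, again uniformly,
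$$\sqrt{M/\hat V}\,(\hat\theta-\theta_1)\xrightarrow{d}\mathcal N(0,1).$$

**Theorem 4.2.** Let $n,d\to\infty$.

(a) Let $1\le r\le d^{1/3}$. For every $N$, and even if $(\mu,\Sigma)$ is known,
$$\liminf\ \inf_{\tilde\theta}\ \sup_{\mathcal M(r)}\ \mathbb P\left[|\tilde\theta-\theta_1|\ge c\left\{\frac1{\sqrt n}+\Big(\frac{r\log d}{n}\wedge1\Big)\right\}\right]\ge\frac13 .$$
Moreover, suppose that $\sqrt n(\tilde\theta-\theta_1)/\tilde s\to\mathcal N(0,1)$ and $\mathbb P(0<\tilde s\le K)\to1$ uniformly over $\mathcal M(r)$, for some statistics $\tilde\theta,\tilde s$ and some constant $K$. Then $r\log d=o(\sqrt n)$.

(b) If $N=o(\sqrt d)$, then, even if the split is known,
$$\liminf\ \inf_{\tilde\theta}\ \sup_{\mathcal M(1)}\ \mathbb P(|\tilde\theta-\theta_1|\ge c)\ge\frac13 .$$

Both parts remain true when $m$ is required to be linear.

In particular, let $d\ge n$, $N\ge d^6$ and $r\le d^{1/3}\wedge(n/\log d)$. Then the minimax rate is $n^{-1/2}+r\log d/n$. Root-$n$ Wald inference is possible if and only if $r=o(\sqrt n/\log d)$.

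**Remark 1 (The role of decay).** Theorem 4.1 also holds if parts (b) and (d) of Assumption 1 are imposed on the whole population. Put $\rho(x)=\exp\{\beta^\top(x-\mu)-\beta^\top\Sigma\beta/2\}$. The PS then equals $\gamma\rho/(1+\gamma\rho)$ for some $\gamma\asymp\gamma_N$.

Relative to $\mathcal N(\mu,\Sigma)$, the joint density of $(X,\Gamma)$ at $\Gamma=1,0$ is $(\gamma\rho,1)/(1+\gamma\rho)$. Under Assumption 1 with labeling probability $\gamma$, it is $(\gamma\rho,1-\gamma)$. The squared Hellinger distance is $O(\gamma_N^2)$ per unit, hence $O(n^2/N)=o(1)$ for the sample. The two estimands differ by $O(\gamma_N)$.

**Remark 2 (De-coupling the treatment).** In the setting of Remark 1, suppose instead that the labeling PS $\mathbb P(R=1\mid T=1,X)$ is logistic with coefficient $\beta$. Let the treatment PS $\pi\ge c_0>0$ depend on any covariates. Suppose an independent estimate $\hat\pi\ge c_0$ satisfies $\mathbb E_X\{\rho(\hat\pi-\pi)^2\}=o_p(1/n)$.

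Retain each labeled treated unit with probability $c_0/\hat\pi(X)$. The same Hellinger calculation shows that Theorem 4.1 applies to the thinned indicator. Only the labeling variables then need to lie in $\mathcal S$. This parallels the de-coupled estimator of Zhang, Chakrabortty and Bradic (2023).

### 4.2. Properties of the nuisance estimates

The following finite-sample result does not use Gaussianity.

**Theorem 4.3.** Let $\Sigma$ be positive semidefinite with $\|\Sigma\|\le2\sigma$, and let $(\mathcal P,\mathcal S)$ satisfy (3). Run Steps 1–3 on independent blocks. Suppose the $Z_i$ are i.i.d. with a mean $\beta$ supported on $\mathcal S$. Suppose that, given block 1, the $U_i$ are i.i.d. with a mean $\alpha$ supported on $\mathcal P$. Let both satisfy the moment condition of Lemma 3.2 with $\varrho\le C$.

Then, with probability at least $1-6/D$, an admissible pair exists and
$$\|(\Sigma\beta-g)_{\mathcal P}\|\le C\varepsilon,\qquad\big|\alpha^\top\Sigma\beta-g^\top\alpha-h^\top\beta-\hat c\big|\le C\varepsilon^2. \tag{5}$$

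The second bound replaces a bilinear function of two unlearnable vectors by a known affine function. Since $g$ and $h$ have bounded norm, that affine function is estimable at the root-$n$ rate.

## 5. Comparative analysis

The table lists the structural requirements for root-$n$ estimation, ignoring logarithms. The distributional assumptions differ between rows.

| Work | Structural requirement |
|---|---|
| Athey, Imbens and Wager (2018) | Linear OR with $s_m\ll\sqrt n$ |
| Wang and Shah (2024) | Logistic PS with $s_\beta\ll\sqrt n$ |
| Liu, Wang and Wang (2023) | Either of the above, without knowing which |
| Zhang, Chakrabortty and Bradic (2023) | Working-model sparsities with $s_m\sqrt{s_\beta}+s_\beta^2\ll n$ or $s_m^2+s_\beta\ll n$ |
| Gu, Yin, Cai and Fan (2026) | An OR learner with stochastic error $\ll n^{-1/4}$ and approximation error $\ll n^{-1/2}$ |
| This paper | Logistic PS with $r\ll\sqrt n$, where $r\le s_m\wedge s_\beta$ |

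**Minimal sparsity.** Each earlier row needs one learnable nuisance function, whereas $\mathcal M(1)$ permits both to be unlearnable. There is no conflict with lower bounds for sparse models, such as those of Cai and Guo (2017). The hard instances for Theorem 4.2(a) are of the same kind and have $r=s_m=s_\beta$. Our theorem does not contain the earlier ones, since they allow non-Gaussian designs and do not need $N$ to be large relative to $d$.

**Dense models with a known design.** Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) study Gaussian designs without consistent nuisance estimates, with $d$ proportional to $n$. Here $d$ may be any power of $n$, or larger. In that range, Theorem 4.2(a) shows that knowing the design is not enough by itself.

**Adjustment sets and latent variables.** Tang et al. (2023) and Choo et al. (2025) search for a small adjustment set. The example in Section 2 has none. Guo, Ćevid and Bühlmann (2022) allow dense latent confounding but retain a sparse regression vector.

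**Sources of the tools.** Compact descriptions of all cuts of exactly low rank are known in graph theory. They go back to Cunningham (1982) for rank one and were developed for general rank by Bojańczyk et al. (2025) and Oum and Sokołowski (2026). Lemma 3.1 follows their idea of fixing two sides and leaving the other cells free. It adds the stability under estimation error and the nuclear norm bound needed here.

Its proof uses maximal-volume submatrices (Goreinov and Tyrtyshnikov, 2001) and a determinant argument of the type in Russo and Van Roy (2013). Lemma 3.2 combines defensive forecasting (Vovk, Takemura and Shafer, 2005) with the second-moment device of Catoni (2012). The lower bounds use the standard mixture method, as in Cai and Guo (2017) and Verzelen and Gassiat (2018).

## 6. Discussion

With Gaussian covariates and enough unlabeled data, the cost of labeling bias is governed by the number of channels through which selection and the outcome are linked. Either mechanism may involve any number of covariates.

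Several limitations remain. The estimator involves combinatorial searches, so we report no numerical experiments, and we do not claim an optimal variance constant. The necessary size of $N$ is polynomial in $d$ when $d\ge n$, but the exponents $1/2$ and $6$ are far apart. The PS model must be correct, so the procedure is free of an outcome model but is not model doubly robust. Finally, Definition 1 assigns every covariate to at least one side. We do not know the minimax rate if only the covariance between the two supports is assumed to have low rank.

---

# Supplement

## A. Preliminary lemmas

### Proof of Lemma 2.1

Let $\Psi(v)$ be the mean of $m(X)$ under $X\sim\mathcal N(v,\Sigma)$. Reweighting $\mathcal N(\Sigma\beta,\Sigma)$ by $w/\kappa$ gives $\mathcal N(u,\Sigma)$. Hence $\mathbb E_0Y=\Psi(0)$ and $\mathbb E_1(wY)/\kappa=\Psi(u)$.

By Hölder's inequality, $Y$ has a bounded second moment under $\mathcal N(v,\Sigma)$ for bounded $v$. This is the only moment condition that the proof uses. Differentiating the Gaussian density gives $\nabla\Psi(u)=\alpha/\kappa^2$ and
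$$\big|t^\top\nabla^2\Psi(v)t\big|=\Big|\mathbb E_{X\sim\mathcal N(v,\Sigma)}\Big[m(X)\big\{(t^\top\Sigma^{-1}(X-v))^2-t^\top\Sigma^{-1}t\big\}\Big]\Big|\le C\|t\|^2 .$$
The function $\Psi$ depends only on $v_{\mathcal P}$. Thus $\alpha$ is supported on $\mathcal P$, and $\Psi(0)=\Psi(u-u_{\mathcal P})$. Taylor expansion at $u$ proves (1). ∎

### Proof of Lemma 3.1

Fix a pair satisfying (3). Write $\mathcal A=\mathcal P\setminus\mathcal S$, $\mathcal A'=\mathcal S\setminus\mathcal P$ and $\mathcal V=\mathcal A\cup\mathcal A'$. We construct a suitable packing that is determined by $\Sigma$ and at most $Cr$ indices. The list $\mathfrak F$ consists of all packings so obtained.

*Step 1: a low-rank extension.* Put
$$\tau=(r+1)D^{-9/4},\qquad\tau'=3D^{3/4}\tau .$$
Choose $J\subset\mathcal A$ and $J'\subset\mathcal A'$ of equal size $k\le r+1$ to maximize $\tau^{-k}|\det\Sigma_{JJ'}|$. The empty determinant equals one, so the maximizing submatrix is nonsingular.

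Deleting a row and a column cannot increase the objective. By Cramer's rule, all entries of $\Sigma_{JJ'}^{-1}$ are at most $1/\tau$ in absolute value. Therefore $\|\Sigma_{JJ'}^{-1}\|\le k/\tau\le D^{9/4}$. If $k=r+1$, this contradicts (3), so $k\le r$.

Define $B=\Sigma_{\mathcal VJ'}\Sigma_{JJ'}^{-1}\Sigma_{J\mathcal V}$, with $B=0$ if $k=0$. Adding a row $i$ and a column $j$ multiplies the absolute determinant by $|\Sigma_{ij}-B_{ij}|$. This difference is zero if $i\in J$ or $j\in J'$. Maximality therefore gives
$$|\Sigma_{ij}-B_{ij}|\le\tau\qquad(i\in\mathcal A,\ j\in\mathcal A'). \tag{6}$$

*Step 2: a directed graph.* For distinct $i,j\in\mathcal V$, draw an arc $i\to j$ if $|\Sigma_{ij}-B_{ij}|>\tau$. By (6), no arc goes from $\mathcal A$ to $\mathcal A'$. In particular, each strongly connected component lies within one side. Order the components so that every arc between two of them points forward.

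Call $(i,j)$ a *link*, with tail $i$ and head $j$, if $i$ and $j$ lie in different components and $|\Sigma_{ij}-B_{ij}|>\tau'$.

The matrix $K=B-B^\top$ has rank at most $2r$ and norm at most $CD^{9/4}$. Since $\Sigma$ is symmetric and a link has no reverse arc,
$$|K_{ij}|\le2\tau\ \text{ if no arc joins }i\text{ and }j,\qquad|K_{ij}|\ge\tau'-\tau\ \text{ if }(i,j)\text{ is a link}. \tag{7}$$

*Step 3: few indices account for all links with tail in $\mathcal A$.* Start with $\mathcal A_0=\emptyset$. While there is a link with tail in $\mathcal A$ and head outside $\mathcal A_0$, choose one whose tail lies in the earliest component. Call it $(i_t,j_t)$. Add to $\mathcal A_0$ all vertices reachable from $i_t$, including $i_t$ itself.

Throughout, $\mathcal A_0\subset\mathcal A$. The process stops after some number $q\le d$ of rounds. We claim that $q\le Cr$.

Let $t<s$. The vertex $j_s$ is not reachable from $i_t$, because it lies outside $\mathcal A_0$ at round $s$. There is also no arc $j_s\to i_t$. Otherwise the component of $i_s$ would strictly precede that of $i_t$, although $(i_s,j_s)$ was eligible at round $t$. By (7),
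$$|K_{i_tj_s}|\le2\tau\quad(t<s),\qquad|K_{i_sj_s}|\ge2D^{3/4}\tau .$$

Using the singular value decomposition, write $K_{i_tj_s}=x_t^\top y_s$ with $x_t,y_s\in\mathbb R^{2r}$, $\|x_t\|\le\|K\|$ and $\|y_s\|\le1$. Let $S_s=\tau^2I+\sum_{t<s}x_tx_t^\top$. Then $y_s^\top S_sy_s\le4d\tau^2$, and the Cauchy–Schwarz inequality yields
$$x_s^\top S_s^{-1}x_s\ge\frac{(x_s^\top y_s)^2}{y_s^\top S_sy_s}\ge D^{1/2}.$$
Since $\det S_{s+1}=(1+x_s^\top S_s^{-1}x_s)\det S_s$,
$$D^{q/2}\le\frac{\det S_{q+1}}{\det S_1}\le\big(1+d\|K\|^2/\tau^2\big)^{2r}\le(CD^{10})^{2r}.$$
This proves the claim.

Now reverse all arcs and exchange the two sides. The same argument gives a set $\mathcal A_0'\subset\mathcal A'$, consisting of the vertices that can reach one of at most $Cr$ chosen vertices. We have obtained two properties:

(L1) Every link with tail in $\mathcal A$ has its head in $\mathcal A_0$.

(L2) Every link with head in $\mathcal A'$ has its tail in $\mathcal A_0'$.

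*Step 4: the packing.* Consider a link with head outside $\mathcal A_0$ and tail outside $\mathcal A_0'$. By (L1) and (L2), its tail is in $\mathcal A'$ and its head is in $\mathcal A$.

Let $\mathcal A_1$ be $\mathcal A_0$ together with the components of all such heads. Let $\mathcal A_1'$ be $\mathcal A_0'$ together with the components of all such tails. Call the remaining components *free*. The cells of $F$ are $\mathcal A_1$, $\mathcal A_1'$ and the free components.

Each cell lies in $\mathcal A$ or in $\mathcal A'$. The packing is determined by $\mathcal P\cap\mathcal S$, $J$, $J'$ and the vertices chosen in Step 3. Hence at most $(d+1)^{Cr}$ packings arise.

*Step 5: the nuclear norm.* Let $\mathcal Z$ be the union of $\mathcal A_1$ and any collection of free components. No link leaves $\mathcal Z$. Indeed, (L1) handles tails in $\mathcal A_1$, (L2) handles heads in $\mathcal A_1'$, and Step 4 leaves no link between free components.

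Thus $\Sigma_{\mathcal Z,\mathcal V\setminus\mathcal Z}$ differs entrywise by at most $\tau'$ from a matrix of rank at most $r$. The difference has nuclear norm at most $d^{3/2}\tau'\le3(r+1)$. This bounds the sum of the singular values of $\Sigma_{\mathcal Z,\mathcal V\setminus\mathcal Z}$ beyond the first $r$, so
$$\|\Sigma_{\mathcal Z,\mathcal V\setminus\mathcal Z}\|_*\le2\sigma r+3(r+1). \tag{8}$$

Include each free component in $\mathcal Z$ independently with probability $1/2$. Let $\Xi$ agree with $\Sigma$ on the pairs in $\mathcal V\times\mathcal V$ separated by $\mathcal Z$, and vanish elsewhere. Two distinct cells are separated with probability $1/2$, except that $\mathcal A_1$ and $\mathcal A_1'$ are always separated.

On $\mathcal V\times\mathcal V$, therefore, $W_F$ equals $2\mathbb E\,\Xi$ minus the two blocks of $\Sigma$ joining $\mathcal A_1$ and $\mathcal A_1'$. By (8), this part has nuclear norm at most $Cr$. The rest of $W_F$ is supported on at most $r$ rows and $r$ columns and contributes at most $4\sigma r$. ∎

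### Proof of Lemma 3.2

Let $\mathbb B$ be the closed ball of radius $\varrho$, which contains $z$. Consider finitely many continuous maps $\phi_k:\mathbb B\to\mathbb R^d$, with weights $\omega_k>0$ summing to at most one.

We first construct $b_t\in\mathbb B$, depending only on $Z_1,\dots,Z_{t-1}$, such that with probability at least $1-2/D$,
$$\sum_{t=1}^M(z-b_t)^\top\phi_k(b_t)\le\frac12\sum_{t=1}^M\|\phi_k(b_t)\|^2+16\varrho^2\log(D/\omega_k)\quad\text{for all }k. \tag{9}$$

Put $\eta=1/(8\varrho^2)$, $q_k(b)=2\eta^2\varrho^2\|\phi_k(b)\|^2$ and $\xi_{tk}=\eta(Z_t-b_t)^\top\phi_k(b_t)$. Given the past, $\xi_{tk}$ has mean $\bar\xi_{tk}=\eta(z-b_t)^\top\phi_k(b_t)$ and second moment at most $2q_k(b_t)$. Define the positive processes
$$P_{tk}=\prod_{s\le t}\frac{1+\xi_{sk}+\xi_{sk}^2/2}{1+q_k(b_s)},\qquad P'_{tk}=\prod_{s\le t}\big(1-\xi_{sk}+\xi_{sk}^2/2\big)e^{\bar\xi_{sk}-q_k(b_s)} .$$
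The first is observable. The second is a supermartingale because $1+x\le e^x$.

To choose $b_t$, let
$$v_t(b)=\sum_k\frac{\omega_kP_{t-1,k}\,\phi_k(b)}{1+q_k(b)}.$$
By Brouwer's theorem, the map sending $b$ to the projection of $b+v_t(b)$ onto $\mathbb B$ has a fixed point. Take it as $b_t$. The projection inequality gives $(z-b_t)^\top v_t(b_t)\le0$, so
$$\mathbb E\Big(\sum_k\omega_kP_{tk}\,\Big|\,\text{past}\Big)\le\sum_k\omega_kP_{t-1,k}+\eta(z-b_t)^\top v_t(b_t)\le\sum_k\omega_kP_{t-1,k}.$$

Apply Markov's inequality to $\sum_k\omega_kP_{Mk}$ and to $\sum_k\omega_kP'_{Mk}$. With probability at least $1-2/D$, both $P_{Mk}$ and $P'_{Mk}$ are at most $D/\omega_k$ for every $k$. Since $(1+x+x^2/2)(1-x+x^2/2)\ge1$,
$$\exp\Big[\sum_t\{\bar\xi_{tk}-2q_k(b_t)\}\Big]\le P_{Mk}P'_{Mk}\le(D/\omega_k)^2 .$$
Taking logarithms and dividing by $\eta$ proves (9).

Set $\tilde z=M^{-1}\sum_tb_t$. We use two families of maps, each of total weight at most $1/2$.

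*Part (i).* For $A\in\mathfrak A$ and $1\le j\le d$, let $\Pi_j$ be the projection onto the first $j$ right singular vectors of $A$. Take a $1/2$-net of the unit sphere in its range, with at most $5^j$ points. For each net point $v$, include the constant map $\lambda_jv$ with weight $(2d\,5^j|\mathfrak A|)^{-1}$, where
$$\lambda_j^2=\{j+\log(D|\mathfrak A|)\}/M .$$
Then (9) gives $\|\Pi_j(z-\tilde z)\|^2\le C_0\lambda_j^2$. With $s_{d+1}(A)=0$, summation by parts yields
$$\|A(z-\tilde z)\|^2=\sum_{j=1}^d\{s_j^2(A)-s_{j+1}^2(A)\}\|\Pi_j(z-\tilde z)\|^2\le\frac{C_0\{\|A\|_F^2+\|A\|^2\log(D|\mathfrak A|)\}}M .$$

*Part (ii).* For each $G\in\mathfrak G$ and each union $Q$ of $j\ge1$ of its cells, include the map $b\mapsto-b_Q$ with weight $(2d^{j+1}|\mathfrak G|)^{-1}$. If $z_Q=0$, the left side of (9) equals $\sum_t\|(b_t)_Q\|^2$. Rearranging and applying Jensen's inequality proves the claim. ∎

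### Proof of Lemma 3.3

Write $F=F_z$. Applying (2) in both orders gives
$$W_G-W_F=(W_G)^F-(W_F)^G .$$
No cell of $F$ is $z$-heavy, so
$$\|(W_G)^Fz\|\le\sqrt\delta\,\|W_G\|_F .$$

Let $\mathcal L$ be the union of the cells of $G$ that are not $z$-heavy. The vector $(W_F)^Gz$ vanishes outside the cells of $G$. Its norm on $Q$ is at most $\|\Sigma\|\|z_Q\|$. Its norm on $\mathcal L$ is at most $\sqrt\delta\,\|(W_F)_{\mathcal L\mathcal L}\|_F$.

To bound the last quantity, form a packing $F'$ from the non-heavy cells of $G$ and the cells of $F$ with $\mathcal L$ removed. It has no $z$-heavy cell. The matrix $W_{F'}$ agrees with $W_F$ on $\mathcal L^c\times\mathcal L^c$ and with $W_G$ elsewhere. Minimality of $F$ therefore implies $\|(W_F)_{\mathcal L\mathcal L}\|_F\le\|W_G\|_F$. Combining the bounds proves (4). ∎

## B. Proof of Theorem 4.3

*Step 1: sizes of the lists.* By Lemma 3.1 and (2), $\log|\mathfrak G|\le Cr\log D$. Every $G\in\mathfrak G$ satisfies
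$$\|W_G\|\le2\sigma,\qquad\|W_G\|_*\le Cr,\qquad\|W_G\|_F^2\le Cr .$$
In particular, $\Delta\le C\varepsilon^2$.

A union $Q$ of $z$-heavy cells with $\|z_Q\|^2\le2\Delta$ contains at most $2\Delta/\delta\le Cr$ cells. Together with Lemma 3.3, this gives, for every $z$,
$$\log|\mathcal E(z)|\le Cr\log D,\qquad\max_{e\in\mathcal E(z)}\|e\|\le C\varepsilon. \tag{10}$$

*Step 2: the truth is admissible.* Each list used in Lemma 3.2 depends only on earlier blocks. All three applications therefore succeed with probability at least $1-6/D$. We work on this event.

For $(a,b)=(\alpha,\beta)$, condition (A1) follows from Lemma 3.1. Conditions (A2) and (A4) follow from Lemma 3.2(i), the bounds (10) and the identity $\||W_G|^{1/2}\|_F^2=\|W_G\|_*$.

For (A3), let $Q$ consist of $j$ cells that are $\tilde\beta$-heavy and on which $\beta$ vanishes. Then $j\delta\le\|\tilde\beta_Q\|^2$, and Lemma 3.2(ii) gives
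$$\|\tilde\beta_Q\|^2\le\frac\Delta2+\frac{j\delta}2\le\frac\Delta2+\frac{\|\tilde\beta_Q\|^2}2 .$$
Thus $\|\tilde\beta_Q\|^2\le\Delta$. The argument for $\tilde\alpha$ is identical.

*Step 3: balance on $\mathcal P$.* Let $F\in\mathfrak F\subset\mathfrak G$ be the packing that Lemma 3.1 provides for $(\mathcal P,\mathcal S)$. The vector $\beta$ vanishes on every cell that meets $\mathcal P$. Hence
$$(\Sigma\beta-g)_{\mathcal P}=\{W_F(\beta-\tilde\beta)\}_{\mathcal P}+(W_F\tilde\beta-g)_{\mathcal P}.$$
The first term has norm at most $C\varepsilon$ by (A2).

Let $\mathcal H$ be the union of the $\tilde\beta$-heavy cells of $F$, and let $Q$ be the union of those on which $\beta$ vanishes. Then $\mathcal P\subset\mathcal H^c\cup Q$. By (A3), the second term is a restriction of a vector in $\mathcal E(\tilde\beta)$. Now (10) proves the first bound in (5).

*Step 4: $\Phi$ is nearly constant on admissible pairs.* Let $(a,b)$ and $(a^*,b^*)$ be admissible, with packings $F$ and $F^*$ in (A1). Put $G=F\wedge F^*$ and $W=W_G$. On each cell of $G$, one of $a,b$ vanishes and one of $a^*,b^*$ vanishes. Thus $a^\top\Sigma b=a^\top Wb$, and
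$$\Phi(a,b)=(a-\tilde\alpha)^\top W(b-\tilde\beta)+a^\top(W\tilde\beta-g)+b^\top(W\tilde\alpha-h)-\tilde\alpha^\top W\tilde\beta .$$
The same identity holds for $(a^*,b^*)$ with the same $W$. By (A2), the first term is at most $C_1^2\varepsilon^2$ in absolute value for both pairs. Therefore
$$|\Phi(a,b)-\Phi(a^*,b^*)|\le2C_1^2\varepsilon^2+|(a-a^*)^\top(W\tilde\beta-g)|+|(b-b^*)^\top(W\tilde\alpha-h)| .$$

Now let $\mathcal H$ be the union of the $\tilde\beta$-heavy cells of $G$. Let $Q$ be the union of those on which $b$ or $b^*$ vanishes. By (A3), $\|\tilde\beta_Q\|^2\le2\Delta$.

On every other $\tilde\beta$-heavy cell, both $a$ and $a^*$ vanish. So $a-a^*$ is supported on $\mathcal H^c\cup Q$, and the middle term equals $|(a-a^*)^\top e|$ for some $e\in\mathcal E(\tilde\beta)$. By (A4), it is at most $2C_1\varepsilon^2$. The last term is bounded in the same way, using $\mathcal E(\tilde\alpha)$ and $\check\beta$.

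Taking $(a^*,b^*)=(\alpha,\beta)$ proves the second bound in (5). ∎

## C. Proof of Theorem 4.1

Fix any sequence of laws in $\mathcal M(r)$, with splits $(\mathcal P,\mathcal S)$ of rank at most $r$. Positive definiteness of $\Sigma$ implies $|\mathcal P\cap\mathcal S|\le r$.

*Step 1: reduction to a known covariate law.* With probability tending to one, $n/2\le n_1\le2n$. The standard Gaussian sample covariance bound gives
$$\|\hat\Sigma-\Sigma\|+\|\hat\mu-\mu\|=O_p(\sqrt{d/N})=O_p(D^{-5/2}).$$
Condition on all $\Gamma_i$ and on the covariates with $\Gamma_i=0$. We may assume that the left side is below $D^{-9/4}$. Then $\hat\Sigma$ satisfies (3), its eigenvalues lie in $[1/(2\sigma),2\sigma]$ for large $n$, and $\|\hat\Sigma-\Sigma\|_F\le D^{-7/4}$.

Replace the covariate law of the units with $\Gamma_i=1$ by $\mathcal N(\hat\mu+\hat\Sigma\beta,\hat\Sigma)$, keeping the law of $Y$ given $X$. The Kullback–Leibler divergence between the two labeled samples is at most $CnD^{-7/2}=o(1)$. It is therefore enough to work under the replacement law.

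For bounded $v$, the density of $\mathcal N(\hat\mu+v,\hat\Sigma)$ relative to $\mathcal N(\mu,\Sigma)$ has bounded moments of any fixed positive or negative order, once $n$ is large. By Hölder's inequality, under each such law,
$$\mathbb EY^6\le C,\qquad\mathbb E\{Y-m(X)\}^2\ge c. \tag{11}$$
At $v=0$, the $\chi^2$ divergence is $O(D^{-7/2})$. Hence the mean $\vartheta$ of $m$ under $\mathcal N(\hat\mu,\hat\Sigma)$ satisfies
$$|\vartheta-\theta_1|\le C(D^{-7/4}+\gamma_N)\le C/n .$$
From here on, the covariates are centered at $\hat\mu$ and $\Sigma$ denotes $\hat\Sigma$.

*Step 2: a linear expansion.* The $Z_i$ have law $\mathcal N(\beta,\Sigma^{-1})$, so Lemma 3.2 applies to them with a constant $\varrho$. It follows that $\|g\|\le C$, and $w$ has bounded moments of every fixed positive or negative order. By (11), the $U_i$ also satisfy the moment condition with a constant, and so $\|h\|\le C$.

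By Lemma 2.1, the conditional mean $\alpha$ of the $U_i$ is supported on $\mathcal P$. Theorem 4.3 and (1) now give, with probability tending to one,
$$|\alpha^\top u|\le C\varepsilon,\qquad h^\top\beta+\hat c=\alpha^\top u+O(\varepsilon^2),\qquad\vartheta=\Psi(u)-\frac{\alpha^\top u}{\kappa^2}+O(\varepsilon^2),$$
where $u=\Sigma\beta-g$ and $\Psi(u)=\mathbb E_1(wY)/\kappa$.

Condition on blocks 1 and 2. Each of $\bar w$, $\overline{wY}$ and $h^\top\bar Z$ is within $O_p(M^{-1/2})$ of its mean. Since $M^{-1/2}\le C\varepsilon$, expanding the ratios in $\hat\theta$ yields
$$\hat\theta-\theta_1=\bar\psi+O_p(\varepsilon^2),\qquad\psi=\frac{w\{Y-\Psi(u)\}}{\kappa}-\frac{h^\top(Z-\beta)}{\kappa^2}. \tag{12}$$

*Step 3: the limit law.* Conditionally, the $\psi_i$ in block 3 are i.i.d. and centered. By (11), their fourth moment is bounded and their variance $V$ satisfies
$$C\ge V\ge\kappa^{-2}\,\mathbb E_1\big[w^2\{Y-m(X)\}^2\big]\ge c .$$
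The last inequality holds because weighting by $w^2$ produces another bounded Gaussian shift.

The rate follows from (12). The Berry–Esseen theorem gives $\sqrt{M/V}\,\bar\psi\to\mathcal N(0,1)$. Chebyshev's inequality gives $\overline{\psi^2}-V=o_p(1)$. Replacing $\kappa$, $\Psi(u)$ and $h^\top\beta$ by their sample versions changes $\overline{\psi^2}$ by $o_p(1)$, so $\hat V/V\to1$ in probability.

If $r\log(n\vee d)=o(\sqrt n)$, the remainder in (12) is $o_p(M^{-1/2})$. Slutsky's lemma completes the proof. ∎

## D. Proof of Theorem 4.2

Take $T\equiv1$ and $R=\Gamma$. Under the null law $\mathbb P^\circ$, let $X\sim\mathcal N(0,I)$, $Y\sim\mathcal N(0,1)$ and $\Gamma\sim\mathrm{Bernoulli}(\gamma_N)$ be independent. Then $\theta_1=0$. Below, $\xi$ is an independent standard normal variable.

*Part (a).* Choose $r$ disjoint blocks of $p=\lfloor d/r\rfloor$ coordinates. Let $v$ have one uniformly chosen nonzero entry in each block, equal to $\lambda$, where
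$$\lambda^2=c\min(\log d/n,\ 1/r).$$
Define $\mathbb P_v$ by $\mu=0$, $\Sigma=I$, $\beta=v$ and
$$Y=v^\top X-\|v\|^2+(1-\|v\|^2)^{1/2}\xi .$$
For small $c$, this law belongs to $\mathcal M(r)$ and has $\theta_1=-(1-\gamma_N)r\lambda^2$. The law of $(\Gamma,\Gamma Y)$ is the same as under $\mathbb P^\circ$.

The likelihood ratio of one observed unit has the form
$$\ell_v=f(v^\top X/\|v\|,\ \Gamma,\ \Gamma Y),$$
where $f$ does not depend on the support of $v$ and $\mathbb E^\circ(\ell_v\mid\Gamma,\Gamma Y)=1$. Given $\Gamma=0$, the two laws agree. Given $\Gamma=1$, they differ by an $O(\|v\|)$ perturbation of a standard bivariate normal law. Thus $\mathbb E^\circ\ell_v^2-1\le C\gamma_Nr\lambda^2$.

Let $v'$ be an independent copy of $v$, and let $B\sim\mathrm{Bin}(r,1/p)$ count their common nonzero positions. Expanding $f$ in Hermite polynomials in its first argument gives
$$\mathbb E^\circ(\ell_v\ell_{v'})=1+\sum_{j\ge1}c_j(B/r)^j\le1+C\gamma_N\lambda^2B,$$
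because $c_j\ge0$ and $\sum_jc_j=\mathbb E^\circ\ell_v^2-1$.

The $\chi^2$ divergence of the mixture of the $N$-sample laws from the null therefore satisfies
$$1+\chi^2\le\mathbb Ee^{Cn\lambda^2B}\le\exp\big(re^{Cn\lambda^2}/p\big)\le\exp(2d^{-1/6})\to1,$$
provided $c$ is small. Here we used $r\le d^{1/3}$.

The total variation distance thus tends to zero, and Le Cam's argument gives the term $(r\log d/n)\wedge1$. For the term $n^{-1/2}$, compare $\mathbb P^\circ$ with the law in which $Y$ is shifted by $1/(2\sqrt n)$. The two samples have Kullback–Leibler divergence $1/8$, and hence total variation distance at most $1/4$.

For the last assertion, suppose that $r\log d/\sqrt n$ stays away from zero along a subsequence. Then $\theta_1\le-c'/\sqrt n$ under every $\mathbb P_v$, for some $c'>0$. Uniform asymptotic normality would give $\mathbb P^\circ(\tilde\theta\le0)\to1/2$ and
$$\liminf\ \inf_v\ \mathbb P_v(\tilde\theta\le0)\ge\mathbb P(\xi\le c'/K)>1/2 .$$
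This contradicts the vanishing total variation distance.

*Part (b).* Let $p=\lfloor d/2\rfloor$. Let $a$ have independent symmetric entries $\pm p^{-1/2}$ on the first $p$ coordinates and zeros elsewhere. Let $b$ be drawn independently in the same way on the next $p$ coordinates. For a small constant $t>0$, take $\mu=0$ and
$$\Sigma=I+t(ab^\top+ba^\top),\qquad\beta=tb,\qquad Y=t\,a^\top X-t^3+(1-t^2)^{1/2}\xi .$$
The set $\mathcal P=\{1,\dots,p\}$ and its complement form a split of rank one. We have $\theta_1=-(1-\gamma_N)t^3$, and $(\Gamma,\Gamma Y)$ again has its null law.

The likelihood ratio is $\ell_{a,b}=f(a^\top X,b^\top X,\Gamma,\Gamma Y)$, and $\mathbb E^\circ\ell_{a,b}^2\le C$ for small $t$. For an independent copy $(a',b')$, a Hermite expansion in the first two arguments gives
$$\mathbb E^\circ(\ell_{a,b}\ell_{a',b'})\le1+C\big(|a^\top a'|+|b^\top b'|\big).$$
Each inner product is an average of $p$ independent signs. By Hoeffding's inequality,
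$$1+\chi^2\le\mathbb E\exp\big\{CN(|a^\top a'|+|b^\top b'|)\big\}\to1$$
when $N/\sqrt p\to0$. The estimands differ by at least $t^3/2$, so Le Cam's argument completes the proof. ∎

## References

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B* **80**, 597–623.

Bojańczyk, M., Pilipczuk, M., Przybyszewski, W., Sokołowski, M. and Stamoulis, G. (2025). Low rank MSO. Preprint.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* **45**, 615–646.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* **48**, 1148–1185.

Celentano, M. and Wainwright, M. J. (2023). Challenges of the inconsistency regime: novel debiasing methods for missing data models. Preprint.

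Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. Preprint.

Choo, D., Squires, C., Bhattacharyya, A. and Sontag, D. (2025). Probably approximately correct high-dimensional causal effect estimation given a valid adjustment set. arXiv:2411.08141.

Cunningham, W. H. (1982). Decomposition of directed graphs. *SIAM J. Algebraic Discrete Methods* **3**, 214–228.

Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* **280**, 47–51.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Guo, Z., Ćevid, D. and Bühlmann, P. (2022). Doubly debiased Lasso: high-dimensional inference under hidden confounding. *Ann. Statist.* **50**, 1320–1347.

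Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.

Oum, S. and Sokołowski, M. (2026). Polynomial-size encoding of all cuts of small value in integer-valued symmetric submodular functions. Preprint.

Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *Advances in Neural Information Processing Systems* **26**.

Tang, D., Kong, D., Pan, W. and Wang, L. (2023). Ultra-high dimensional variable selection for doubly robust causal inference. *Biometrics* **79**, 903–914.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683–3710.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *Proceedings of AISTATS*.

Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Ann. Statist.* **52**, 1978–2003.

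Zhang, Y., Chakrabortty, A. and Bradic, J. (2023). The decaying missing-at-random framework: model doubly robust causal inference with partially labeled data. arXiv:2305.12789.
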